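\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\LARGE\bf A sharp maximal inequality for dependent random\\[4pt] variables with given $k$-dimensional marginals}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For arbitrarily dependent random variables $X_1,\ldots,X_n$ with finite variances, we show that the $k$-dimensional marginals determine the law of the maximal partial sum up to $Cn/k^2$ times the bound in Kolmogorov's inequality. The same method shows that the best constant in Kolmogorov's inequality for $k$-wise martingale differences, $k\geqslant2$, has order $\log^2(2+n/k^2)$. Under stochastic domination in $\mathscr L_p$, $1\leqslant p<2$, we deduce that the Marcinkiewicz--Zygmund strong law is decided by the laws of the subsequences whose indices grow at least like the squares. Likewise, Birkhoff's theorem for identically distributed integrable variables needs stationarity only along those subsequences. In both statements the quadratic growth is optimal.
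\end{abstract}

\section{Introduction}

Kolmogorov's inequality \cite{Kol} controls the whole path of a random walk by the variance of its endpoint. Write $S_m(x)=x_1+\cdots+x_m$ and $S^*(x)=\max_{m\leqslant n}|S_m(x)|$ for $x\in\R^n$. If $X=(X_1,\ldots,X_n)$ has independent centred coordinates, then
\begin{equation}\label{eq:kol}
\PP\{S^*(X)>\varepsilon\}\leqslant\frac1{\varepsilon^2}\sum_{j=1}^n\V(X_j).
\end{equation}
The same bound holds for martingale differences \cite{Doob}, and there are counterparts for associated and negatively associated variables \cite{NW,Mat}. Each of these hypotheses concerns the full joint law.

Another line of work uses only marginals of low dimension. Etemadi \cite{Ete} proved the strong law of large numbers (SLLN) for pairwise independent, identically distributed integrable variables, and Rio \cite{Rio} and Th\`anh \cite{Tha} obtained rates under optimal moment conditions. Lita da Silva \cite{Lita} turned Rio's method into a maximal inequality for arbitrarily dependent variables whose right-hand side involves only bivariate laws, and derived sufficient conditions for the SLLN with norming $n^{1/p}$. Bivariate information does not recover \eqref{eq:kol}. For uncorrelated variables the Rademacher--Menshov inequality has an extra factor $\log^2n$. Narayanan \cite{Nar} showed that this factor is needed even for pairwise independent signs, and that it disappears under $4$-wise independence.

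How much of the joint law is needed when the dependence is arbitrary? We show that the answer is the marginals of dimension $\sqrt n$. Theorem~\ref{thr:main} states that any two square integrable vectors with the same $k$-dimensional marginals satisfy
\begin{equation}\label{eq:max}
\PP\{S^*(X)>t+\varepsilon\}\leqslant\PP\{S^*(Y)>t\}+\frac{Cn}{k^2\varepsilon^2}\sum_{j=1}^n\V(X_j).
\end{equation}
For $k\geqslant\sqrt n$, any maximal inequality for $Y$ therefore passes to $X$, at the price of a term of the form \eqref{eq:kol}. Theorem~\ref{thr:mart} finds the order $\log^2(2+n/k^2)$ of the best constant in \eqref{eq:kol} when every $k\geqslant2$ of the variables form a martingale difference sequence. Its two extreme cases are the theorem of Rademacher and Menshov and the martingale form of \eqref{eq:kol}. In Section~3 we prove that, for sequences stochastically dominated in $\mathscr L_p$ with $1\leqslant p<2$, the SLLN depends only on the joint laws along indices $n_j\geqslant Aj^2$, for any fixed $A$. We also obtain Birkhoff's theorem for identically distributed integrable variables that are stationary only along such indices. Both statements fail if $Aj^2$ is replaced by a nondecreasing sequence that is not $O(j^2)$.

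The closest earlier results come from complexity theory. Linial and Nisan \cite{LN} found the threshold $\sqrt n$ for approximating the probability of a union from its $k$-fold intersections. Paturi \cite{Pat} treated symmetric Boolean functions, and \cite{BIVW} develops the duality between polynomial approximation and equality of marginals. For the single sum $S_n$, an approximation at the scale appearing in \eqref{eq:max} follows from the quantum mean estimator of Kothari and O'Donnell \cite{KO} and the polynomial method \cite{BBCMW}. The difficulty here is to follow all the partial sums at once without losing a logarithm. We do this by moving a function in $L^2(\R)$ between absorbing barriers, and continuing its motion analytically in one complex parameter.

Several ingredients have antecedents. The Cayley transform of the data is used in \cite{KO}, and truncation at a data-dependent quantile in \cite{Ham}. Lemma~\ref{lem:wave} was suggested by the simulation of fractional quantum queries \cite{CGMSY,LMRSS}. Interpolation at the squares comes from \cite{Spa}, the superposition of copies in Theorem~\ref{thr:mart} goes back to Stein \cite{Ste}, and the randomly rotated profile in that theorem is a version of Menshov's example, as in \cite{Nar}. No result on quantum computation is used in the proofs.

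Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $C(M)$ depends only on $M$. We write $|x|$ for the Euclidean norm, $I_A$ for an indicator, $\delta_u$ for a point mass, and $g_L(t)=(t\wedge L)\vee(-L)$. For random vectors, or finite signed measures on $\R^n$, the symbol $\sim_k$ means that all marginals on at most $k$ coordinates coincide. A sequence $\{X_n\}$ is stochastically dominated by $X$ if $\sup_n\PP\{|X_n|>t\}$ is at most a fixed multiple of $\PP\{|X|>t\}$ for all $t>0$.

\section{Maximal inequality}

Given nonempty sets $B_1,\ldots,B_n\subset\R$, put
\[
\Delta(x)=\max_{1\leqslant m\leqslant n}\dist(S_m(x),B_m).
\]
A function on $\R^n$ \emph{has order $k$} if it is a finite sum of bounded Borel functions, each depending on at most $k$ coordinates. Thus $X\sim_kY$ exactly when $\E F(X)=\E F(Y)$ for all $F$ of order $k$. Orders add under multiplication.

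Order $k$ is also preserved by bounded pointwise limits. Indeed, let $x^B$ be $x$ with the coordinates outside $B$ set to zero, and let $F_A(x)=\sum_{B\subset A}(-1)^{|A\setminus B|}F(x^B)$. Then $F=\sum_AF_A$, and a bounded Borel $F$ has order $k$ if and only if $F_A=0$ whenever $|A|>k$.

\begin{theorem}\label{thr:main}
Let $k\geqslant1$, and let $X\sim_kY$ be random vectors in $\R^n$ with finite variances. For all nonempty sets $B_1,\ldots,B_n$ and all $\varepsilon>0$,
\begin{equation}\label{eq:main}
\PP\{\Delta(X)=0\}\leqslant\PP\{\Delta(Y)\leqslant\varepsilon\}+\frac{Cn}{k^2\varepsilon^2}\sum_{j=1}^n\V(X_j).
\end{equation}
In particular, \eqref{eq:max} holds for every $t\geqslant0$.
\end{theorem}

The proof rests on two deterministic lemmas. Fix a smooth real function $\psi$, supported in $[-1,1]$, of norm one in the complex space $L^2(\R)$.

\begin{lemma}\label{lem:wave}
Let $d\geqslant0$ be an integer and $a>0$. Put $e(t)=(a+t^2/a)/(d+2)$ and $\mathcal E(x)=\sum_je(x_j)$. There are maps $\Psi_0\equiv\psi,\Psi_1,\ldots,\Psi_n$ from $\R^n$ to the unit ball of $L^2(\R)$ such that:
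\begin{itemize}
\item[\rm(a)] $\Psi_m$ is a finite sum of bounded continuous maps, each depending on at most $d$ of the coordinates $x_1,\ldots,x_m$ and on no others;
\item[\rm(b)] $\|\Psi_n(x)\|\geqslant1-C\mathcal E(x)$ if $\Delta(x)\leqslant1$;
\item[\rm(c)] $\|\Psi_n(x)\|\leqslant C\mathcal E(x)$ if $\Delta(x)\geqslant4$;
\item[\rm(d)] if $B_1=\cdots=B_n=\{0\}$, then for $1\leqslant m\leqslant n$,
\[
\big|\langle\Psi_m(x)-\Psi_{m-1}(x),\psi\rangle-x_m\langle\Psi_{m-1}(x),\psi'\rangle\big|\leqslant C\big(x_m^2+e(x_m)\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $t\in\R$ and complex $w$ with $|w|<1$, set
\[
z=\frac{a+it}{a-it},\qquad\zeta(t,w)=ia\,\frac{1-wz}{1+wz},\qquad\omega(w)=\frac{|1-w|^2}{1-|w|}.
\]
Then $\operatorname{Im}\zeta>0$, $\zeta(t,0)=ia$ and $t=ia(1-z)/(1+z)$. We have $|1+z|^2=4a^2/(a^2+t^2)$ and
\[
|1+z|\leqslant|1+wz|+|1-w|\leqslant\frac{2|1-w|}{1-|w|}\,|1+wz|.
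\]
Consequently,
\begin{equation}\label{eq:zeta}
|\zeta(t,w)-t|=\frac{2a|1-w|}{|1+wz|\,|1+z|}\leqslant\gamma(t,w):=\omega(w)\Big(a+\frac{t^2}a\Big).
\end{equation}

With the convention $\widehat f(\xi)=\int e^{-i\xi y}f(y)\,dy$, let $T(t,w)$ be the Fourier multiplier with symbol
\[
\exp\big(i|\xi|\,\zeta(-t\sgn\xi,w)\big).
\]
It is a contraction of $L^2(\R)$ and is holomorphic in $w$. Write $T(t,w)=\sum_{l\geqslant0}T_l(t)w^l$. By Cauchy's formula the $T_l(t)$ are contractions, strongly continuous in $t$. The coefficient $T_0$ does not depend on $t$.

Let $\tau_tf=f(\cdot-t)$. Then $T(t,w)=\tau_tH$, where $H$ is a multiplier whose symbol $\phi$ satisfies $|\phi|\leqslant1$ and $\phi(0)=1$. By \eqref{eq:zeta}, $\phi$ is Lipschitz with constant $\gamma=\gamma(t,w)$. Fix a smooth $\chi_0$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$, and let $\chi=1-\chi_0$. Then
\begin{equation}\label{eq:H}
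\|H\psi-\psi\|+\|H^*\psi-\psi\|\leqslant C\gamma,\qquad\|\chi H-H\chi\|\leqslant C\gamma.
\end{equation}
The first bound follows from Plancherel's theorem. For the second, the commutator acts on Fourier transforms through a kernel bounded in modulus by $\gamma|\xi-\xi'|\,|\widehat{\chi_0}(\xi-\xi')|$, so Young's inequality applies.

Let $\Pi_m$ be multiplication by the indicator of $\{y:\dist(y,B_m)\leqslant2\}$, and define
\[
V_0=\psi,\qquad V_m(x,w)=\Pi_mT(x_m,w)V_{m-1}(x,w).
\]
Let $\Theta$ have the Fej\'er--Korovkin density
\[
\frac1{\pi(d+2)}\bigg|\sum_{l=0}^d\sin\frac{\pi(l+1)}{d+2}\,e^{il\theta}\bigg|^2,\qquad|\theta|\leqslant\pi,
\]
for which $\E\cos\Theta=\cos\frac\pi{d+2}$. The random point $W=(1-\frac1{d+2})e^{i\Theta}$ satisfies
\[
\E W^l=0\quad(l>d),\qquad\E\,\omega(W)\leqslant\frac{1+\pi^2}{d+2}.
\]
In particular $\E\gamma(t,W)\leqslant Ce(t)$. Set $\Psi_m(x)=\E V_m(x,W)$.

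On expanding the product that defines $V_m$, only the terms of degree at most $d$ in $w$ survive the expectation. Each of them has at most $d$ factors $T_l$ with $l\geqslant1$. This proves (a).

Write $H_m,\gamma_m$ for $H,\gamma$ at $(x_m,w)$, and put $u_m=\tau_{-S_m(x)}V_m$. Then $u_m=\Pi_m'H_mu_{m-1}$, where $\Pi_m'$ is multiplication by the indicator of $\{y:\dist(y+S_m(x),B_m)\leqslant2\}$. If $\Delta(x)\leqslant1$, then $\Pi_m'\psi=\psi$ for all $m$, and \eqref{eq:H} gives
\[
\|u_m-\psi\|\leqslant\|u_{m-1}-\psi\|+C\gamma_m.
\]
Summing and averaging over $W$, we get $\|\Psi_n(x)-\tau_{S_n(x)}\psi\|\leqslant C\mathcal E(x)$, and (b) follows.

For every $x$ we have $\chi u_0=0$ and, by \eqref{eq:H},
\[
\|\chi u_m\|\leqslant\|\chi H_mu_{m-1}\|\leqslant\|\chi u_{m-1}\|+C\gamma_m.
\]
If $\dist(S_m(x),B_m)\geqslant4$, then $u_m$ vanishes on $(-2,2)$. Hence $\|u_n\|\leqslant\|u_m\|=\|\chi u_m\|\leqslant C\sum_j\gamma_j$, and averaging gives (c).

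In the case (d), $\Pi_m\psi=\psi$, so $\langle V_m,\psi\rangle=\langle V_{m-1},\tau_{-x_m}H_m^*\psi\rangle$. Taylor's formula and \eqref{eq:H} give $\|\tau_{-x_m}H_m^*\psi-\psi-x_m\psi'\|\leqslant C(x_m^2+\gamma_m)$. Averaging once more proves (d).
\end{proof}

The best value of $a$ depends on $x$. The next lemma selects it at random, with probabilities that are themselves functions of low order.

\begin{lemma}\label{lem:approx}
For every $k\geqslant1$ and $\varepsilon>0$ there is a function $\Phi:\R^n\to[0,1]$ of order $k$ such that, for all $x$,
\[
I_{\{\Delta(x)=0\}}-\frac{Cn|x|^2}{k^2\varepsilon^2}\leqslant\Phi(x)\leqslant I_{\{\Delta(x)\leqslant\varepsilon\}}+\frac{Cn|x|^2}{k^2\varepsilon^2}.
\]
\end{lemma}

\begin{proof}
By scaling we may take $\varepsilon=5$. Let $f=I_{\{\Delta=0\}}$ and $\Gamma=\{\Delta=0\}\cup\{\Delta>5\}$. We need $|\Phi-f|\leqslant Cn|x|^2/k^2$ on $\Gamma$. Note that $|\Delta(x)-\Delta(x')|\leqslant\sum_j|x_j-x_j'|$. The constant $p_0=I_{\{\Delta(0)\leqslant2\}}$ therefore differs from $f$ at a point of $\Gamma$ only if $n|x|^2\geqslant4$. This settles the case $k<20$.

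For $k\geqslant20$, put $D=\lfloor k/10\rfloor$, $\kappa=n/D^2$, and
\[
N_\beta(x)=\sum_{j=1}^n\Big(1\wedge\frac{x_j^2}{\beta^2}\Big)\quad(\beta>0),\qquad N_0(x)=\#\{j:x_j\neq0\}.
\]
Let $g_\beta(x)$ be the coordinatewise truncation of $x$. By the Cauchy--Schwarz inequality, $\sum_j|x_j-g_\beta(x_j)|\leqslant|x|\sqrt{N_\beta}$. For $\beta>0$, apply Lemma~\ref{lem:wave} with $d=D-2$ and $a=\beta/D$, and set $p_\beta(x)=\|\Psi_n(g_\beta(x))\|^2$. Here $\mathcal E(g_\beta(x))=\beta(\kappa+N_\beta)$. For $\beta\geqslant0$ and $x\in\Gamma$,
\begin{equation}\label{eq:pbeta}
|p_\beta-f|\leqslant C\big(\beta(\kappa+N_\beta)+|x|\sqrt{N_\beta}\big).
\end{equation}
This is trivial if $|x|\sqrt{N_\beta}\geqslant1$. Otherwise truncation changes $\Delta$ by less than $1$, and we use (b), (c) or the definition of $p_0$. The function $q_\beta=3p_\beta^2-2p_\beta^3$ takes values in $[0,1]$, has order $6D$, and satisfies $|q_\beta-f|\leqslant3|p_\beta-f|^2$.

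Let $U$ be the polynomial of degree $D-1$ with $U(\sin^2\theta)=\sin^2(D\theta)/(D\sin\theta)^2$. On $[0,1]$ we have $0\leqslant U(y)\leqslant1\wedge(D^2y)^{-1}$, and $U(y)\geqslant4/\pi^2$ for $y\leqslant D^{-2}$. Thus
\[
\int_0^1U^4\,dy\leqslant CD^{-2},\qquad\int_0^1yU^4\,dy\geqslant cD^{-4},\qquad\int_0^1y^2U^4\,dy\leqslant CD^{-6}.
\]
Let $R$ be a random variable such that $R/n$ has density proportional to $yU(y)^4$ on $[0,1]$. Then $\E R\leqslant C\kappa$ and $\E R^{-1}\leqslant C/\kappa$. On $[0,n]$ its distribution function $G$ is a polynomial of degree at most $4D$.

Set $\beta(x,R)=0$ if $N_0(x)<R$. Otherwise let $\beta(x,R)$ be the unique $2^l$, $l\in\mathbb Z$, with $N_{2^l}(x)<R\leqslant N_{2^{l-1}}(x)$. Define
\[
\Phi(x)=\E\,q_{\beta(x,R)}(x)=\big(1-G(N_0)\big)q_0+\sum_{l\in\mathbb Z}\big(G(N_{2^{l-1}})-G(N_{2^l})\big)q_{2^l}.
\]
This function takes values in $[0,1]$ and has order $10D\leqslant k$. The selected $\beta$ satisfies $N_\beta<R$ and $\beta^2R\leqslant4|x|^2$. By \eqref{eq:pbeta}, on $\Gamma$ we have
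\[
|\Phi-f|\leqslant C|x|^2\,\E\Big(\frac{\kappa^2}R+R\Big)\leqslant C\kappa|x|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:main}]
Subtracting the common mean vector from $X$ and $Y$ only translates the sets $B_m$, so we may assume that it is zero. Then \eqref{eq:main} follows from Lemma~\ref{lem:approx} and $\E\Phi(X)=\E\Phi(Y)$. For \eqref{eq:max}, take $B_m=[-t,t]$, exchange $X$ and $Y$, and pass to complements.
\end{proof}

Invariance principles transfer in the same way.

\begin{corollary}
Let $X^{(n)}\sim_{k_n}Y^{(n)}$ be random vectors in $\R^n$ with $\sum_j\V(X_j^{(n)})=O(1)$ and $k_n/\sqrt n\to\infty$. If the polygonal line through the points $(m/n,S_m(Y^{(n)}))$, $0\leqslant m\leqslant n$, converges in law in $C[0,1]$, then the one built from $X^{(n)}$ converges to the same limit.
\end{corollary}

\begin{proof}
Work in the subspace of functions vanishing at $0$. Let $\mu$ be the limit law, $O$ an open set, and $\eta>0$. Choose finitely many open balls $B(f_i,t_i)$, $i\leqslant r$, whose union has measure at least $\mu(O)-\eta$, and such that $B(f_i,t_i+2\varepsilon)\subset O$ for some $\varepsilon>0$. After centring as above, take $\Phi_i$ from Lemma~\ref{lem:approx}, of order $\lfloor k_n/r\rfloor$, for the sets $B_m=[f_i(m/n)-t_i,f_i(m/n)+t_i]$. For large $n$, a polygonal line within $t_i+\varepsilon$ of $f_i$ at the points $m/n$ belongs to $O$. Comparing the expectations of $1-\prod_i(1-\Phi_i)$ shows that the line built from $X^{(n)}$ lies in $O$ with probability at least $\mu(O)-\eta-o(1)$. The portmanteau theorem completes the proof.
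\end{proof}

\subsection{Optimality of the factor $n/k^2$}

Our main counterexamples all come from one interpolation formula.

\begin{lemma}\label{lem:interp}
Let $M,\rho\geqslant1$ and $k\geqslant2$ be integers, and let $J=\{1,3\}\cup\{0,2,4,\ldots,2k\}$. Let $\theta$ be a finitely supported signed measure on $[-\rho^2/2,\rho^2/2]^M$ that annihilates affine functions. There are real numbers $\gamma_j$, $j\in J^M$, such that
\[
\int P\,d\theta=\sum_{j\in J^M}\gamma_jP(\rho^2j_1^2,\ldots,\rho^2j_M^2)
\]
for all polynomials $P$ of degree at most $k$, and
\[
\sum_{j\in J^M}|\gamma_j|(1+|j|)^3\leqslant\frac{C(M)}{\rho^4}\int|u|^2\,d|\theta|(u).
\]
\end{lemma}

\begin{proof}
Let $L_i$, $i\in J$, be the Lagrange basis polynomials for the nodes $\{i^2:i\in J\}$. We claim that $|L_i(w)|\leqslant C(1+i)^{-6}$ for complex $|w|\leqslant1$. For $i\in\{0,1,3\}$ this holds because $\prod_{h\in J\setminus\{i\}}(h^2+1)/|h^2-i^2|\leqslant C$. For $i=2l\geqslant2$, the two odd nodes contribute a factor at most $Cl^{-4}$, and the even nodes a factor at most
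\[
\prod_{0\leqslant h\leqslant k,\ h\neq l}\frac{4h^2+1}{4|l^2-h^2|}\leqslant\frac C{l^2}\cdot\frac{(k!)^2}{(k-l)!\,(k+l)!}\leqslant\frac C{l^2}.
\]
This proves the claim.

Put $L_j(u)=\prod_{h\leqslant M}L_{j_h}(u_h)$ and $\gamma_j=\int L_j(u/\rho^2)\,d\theta(u)$. The identity is Lagrange's formula in each variable. By Cauchy's estimates, on $[-1/2,1/2]^M$ the function $L_j$ differs from its affine Taylor polynomial by at most $C(M)|u|^2\prod_h(1+j_h)^{-6}$. Since $\theta$ annihilates the affine part, summing over $j$ gives the bound.
\end{proof}

Divide $\{1,\ldots,Ms\}$ into $M$ consecutive cells of length $s$. For $u\in\{0,\ldots,s\}^M$, let $\lambda_u$ be the uniform law on the vectors in $\{0,1\}^{Ms}$ having $u_h$ ones in the $h$th cell. For a law $\pi$ on such $u$, let $\lambda_\pi=\int\lambda_u\,d\pi(u)$. The integral of $\prod_{j\in A}x_j$ against $\lambda_u$ is a polynomial in $u$ of degree $|A|$. Applying Lemma~\ref{lem:interp} to $\theta=\pi-\pi'$ therefore gives the following.

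\begin{lemma}\label{lem:means}
Let $k\geqslant2$ and $s\geqslant4k^2\rho^2$, and let $\pi,\pi'$ be laws on the integer points of $[0,\rho^2/2]^M$ with the same mean vector. Then $\lambda_\pi-\lambda_{\pi'}\sim_k\eta$, where $\eta$ is a linear combination of the $\lambda_u$ and
\[
\int(\rho^2+|x|^2)\,d|\eta|(x)\leqslant\frac{C(M)}{\rho^2}\int|u|^2\,d(\pi+\pi')(u).
\]
In particular, $\lambda_\pi+\eta^-\sim_k\lambda_{\pi'}+\eta^+$.
\end{lemma}

\begin{remark}
The factor $n/k^2$ in \eqref{eq:max} has the optimal order whenever it exceeds a large absolute constant. To see this we may assume $k\geqslant2$. Take
\[
M=1,\quad s=n,\quad\rho=\Big\lfloor\frac{\sqrt n}{2k}\Big\rfloor,\quad r=\lfloor c\rho^2\rfloor\geqslant4,\quad\pi=\tfrac1r\delta_r+\big(1-\tfrac1r\big)\delta_0,\quad\pi'=\delta_1.
\]
For small $c$, the mass of $|\eta|$ is at most $1/(2r)$, and $\int|x|^2d|\eta|\leqslant1$. Let $X$ and $Y$ have laws $(\lambda_\pi+\eta^-)/Z$ and $(\lambda_{\pi'}+\eta^+)/Z$, where $Z$ is the common mass. For $t=1$ and $\varepsilon=r/2$, the first probability in \eqref{eq:max} exceeds the second by at least $1/(2rZ)$, while $\sum_j\V(X_j)\leqslant2/Z$. The factor must thus be at least $r/16$.
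\end{remark}

\begin{remark}
In \eqref{eq:main} the factor has the optimal order for all $k<n$. Take $k+1$ independent fair signs, conditioned to have product $1$ for $X$ and $-1$ for $Y$. Repeat each sign $h=\lfloor n/(k+1)\rfloor$ times and pad with zeros. Then $X\sim_kY$ and $\sum_j\V(X_j)\leqslant n$, while the supports of $S_n(X)$ and $S_n(Y)$ are at distance $2h$.
\end{remark}

\subsection{Kolmogorov's inequality for $k$-wise martingale differences}

We call $X_1,\ldots,X_n$ \emph{$k$-wise martingale differences} if $\E(X_m\mid X_j,\ j\in A)=0$ for every $m$ and every $A\subset\{1,\ldots,m-1\}$ with $|A|\leqslant k-1$. It is not assumed that some martingale difference sequence has the same $k$-dimensional marginals. Let $K(n,k)$ be the least constant such that
\[
\PP\{S^*(X)>\varepsilon\}\leqslant\frac{K(n,k)}{\varepsilon^2}\sum_{j=1}^n\V(X_j)
\]
for all $\varepsilon>0$ and all square integrable $k$-wise martingale differences.

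\begin{theorem}\label{thr:mart}
For all $n\geqslant1$ and $k\geqslant2$,
\[
c\log^2\Big(2+\frac n{k^2}\Big)\leqslant K(n,k)\leqslant C\log^2\Big(2+\frac n{k^2}\Big).
\]
The lower bound holds even among vectors with values in $\{-1,0,1\}^n$ that have the $k$-dimensional marginals of a martingale difference sequence.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Suppose first that $n\leqslant k^2$, and let $\sigma^2=\sum_j\V(X_j)>0$. Use Lemma~\ref{lem:wave} with $B_m=\{0\}$, $d=k-1$ and $a=\sigma/\sqrt n$, so that $\E\,\mathcal E(X)\leqslant2\sigma$. By (a), the variable $X_m\langle\Psi_{m-1}(X),\psi'\rangle$ has mean zero. Hence (d) and (c) give
\[
1-C(\sigma^2+\sigma)\leqslant|\E\langle\Psi_n(X),\psi\rangle|\leqslant\PP\{S^*(X)<4\}+C\sigma.
\]
By homogeneity there is an absolute $c_0>0$ such that
\begin{equation}\label{eq:quarter}
\sigma\leqslant c_0\varepsilon\quad\Longrightarrow\quad\PP\{S^*(X)>\varepsilon\}<\tfrac14.
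\end{equation}

Now let $\varepsilon>0$ be arbitrary, and put $q=\PP\{S^*(X)>\varepsilon\}$ and $L=\lfloor c_0^2\varepsilon^2/\sigma^2\rfloor$. If $L\geqslant1$, take $L$ independent copies of $X$ and multiply each by an independent fair sign. Call the resulting vectors $X^{(1)},\ldots,X^{(L)}$. Their sum again consists of $k$-wise martingale differences, and \eqref{eq:quarter} applies to it. L\'evy's inequality for independent symmetric vectors \cite[Proposition 2.3]{LT}, in the norm $S^*$, gives
\[
1-(1-q)^L=\PP\Big\{\max_{l\leqslant L}S^*(X^{(l)})>\varepsilon\Big\}\leqslant2\,\PP\Big\{S^*\Big(\sum_{l\leqslant L}X^{(l)}\Big)>\varepsilon\Big\}<\frac12.
\]
Thus $q\leqslant1/L\leqslant2\sigma^2/(c_0\varepsilon)^2$. The last bound on $q$ is trivial when $L=0$.

For general $n$, cut the sequence into $b=\lceil n/k^2\rceil$ consecutive blocks of length at most $k^2$. The block sums are orthogonal. By the Rademacher--Menshov inequality \cite[Chapter IV]{Doob}, the maximum of $|S_m(X)|$ over the block endpoints has second moment at most $\sigma^2\log_2^2(4b)$. Combine this with the case already proved, applied within each block at level $\varepsilon/2$, and a union bound.

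\medskip
\emph{Lower bound.} Let $m=\lfloor(n/(12k^2))^{1/12}\rfloor$. A single fair sign shows that $K(n,k)\geqslant1$, so we may assume $m\geqslant2$. Put $r=m^2$ and $\rho=r^3$, so that $12k^2\rho^2\leqslant n$. We work with measures on $\{-1,0,1\}^n$. Call a measure \emph{symmetric} if it is invariant under all changes of signs of the coordinates, and call $\int|x|^2d\mu$ the \emph{cost} of a positive measure $\mu$. Let $\bar\nu_N$ be the uniform law on the vectors with exactly $N$ nonzero entries.

For $z\in\{-1,1\}^n$ define a law $\nu_z(N_+,N_-)$ as follows. Choose uniformly two disjoint sets of sizes $N_+$ and $N_-$. Put $x_j=z_j$ on the first, $x_j=-z_j$ on the second, and $x_j=0$ elsewhere. Finally multiply $x$ by an independent fair sign.

Functions of order $k$ are spanned by the indicators of the events $\{x=z\text{ on }A,\ x=-z\text{ on }A'\}$ with $|A|+|A'|\leqslant k$. Their integrals against $\nu_z(N_+,N_-)$ are polynomials of degree at most $k$ in $(N_+,N_-)$, unchanged when $N_+$ and $N_-$ are exchanged. They are therefore polynomials of degree at most $k$ in
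\[
u_1=(N_+-N_-)^2,\qquad u_2=(N_++N_--u_1)/2.
\]
The pair $(N_+,N_-)=(b,0)$ corresponds to $y_b=(b^2,(b-b^2)/2)$. By quadratic interpolation in $b$, the measure
\[
\theta=\delta_{y_r}-\tbinom r2\delta_{y_2}+r(r-2)\delta_{y_1}-\tbinom{r-1}2\delta_{y_0}
\]
annihilates affine functions. Also $\int|u|^2d|\theta|\leqslant Cr^4$.

The node $(\rho^2i^2,\rho^2j^2)$ of Lemma~\ref{lem:interp} corresponds to the nonnegative integers $N_\pm=\rho^2j^2+(\rho^2i^2\pm\rho i)/2$. Their sum is $N=\rho^2(i^2+2j^2)\leqslant n$, and their difference is at most $\sqrt N$. At such a node,
\[
\nu_z(N_+,N_-)\leqslant2^N\tbinom N{N_+}^{-1}\bar\nu_N\leqslant C\sqrt{1+N}\,\bar\nu_N.
\]
Since $\nu_z(0,0)=\bar\nu_0$ and $\nu_z(1,0)=\bar\nu_1$, Lemma~\ref{lem:interp} yields
\begin{equation}\label{eq:nu}
\nu_z(r,0)\sim_k\tbinom r2\nu_z(2,0)-r(r-2)\bar\nu_1+\tbinom{r-1}2\bar\nu_0+\eta_z.
\end{equation}
Here $|\eta_z|$ is dominated by a symmetric measure, independent of $z$, of cost at most $C\rho^3r^4/\rho^4=Cr$.

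We now choose $z$ at random. Let $\Theta$ be uniform on $[0,2\pi)$. Given $\Theta$, let $Z_1,\ldots,Z_n$ be independent signs with means $h(2\pi j/n-\Theta)$, where
\[
h(t)=\frac1m\sum_{l=1}^m\sqrt{1-l/m}\,\sin lt.
\]
Let $F(t)=1+2\sum_{l=1}^m(1-l/m)\cos lt\geqslant0$ be the Fej\'er kernel. For $i\neq j$,
\[
\E Z_iZ_j=\frac{F(2\pi(i-j)/n)-1}{4m^2}.
\]
As $\sum_{i,j}F(2\pi(i-j)/n)=n^2$, the average of $|\E Z_iZ_j|$ over $i\neq j$ is at most $m^{-2}$. At a vector with support $\{i,j\}$, the density of $\E\nu_Z(2,0)$ with respect to $\bar\nu_2$ is $1+x_ix_j\E Z_iZ_j$. Hence $\binom r2|\E\nu_Z(2,0)-\bar\nu_2|$ is symmetric and has cost at most $r$.

Put $\mu_0=\E\nu_Z(r,0)$. Averaging \eqref{eq:nu}, we find that $\mu_0-\eta$ has the $k$-dimensional marginals of a symmetric signed measure, where $|\eta|\leqslant\lambda$ for some symmetric $\lambda$ of cost at most $Cr$. Then
\[
\mu=\mu_0+\lambda-\eta\geqslant\mu_0
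\]
has cost at most $Cr$, and has the same $k$-dimensional marginals as its average over all sign changes. After normalization, that average is the law of a martingale difference sequence. The normalizing constant cancels from the two sides of the inequality defining $K(n,k)$, so
\[
\mu_0\{S^*>\varepsilon\}\leqslant\mu\{S^*>\varepsilon\}\leqslant\frac{CK(n,k)m^2}{\varepsilon^2}.
\]
Since $\mu_0$ is a probability measure, $\int S^*d\mu_0\leqslant Cm\sqrt{K(n,k)}$.

On the other hand, the set of $j$ with $2\pi j/n-\Theta\in[0,\pi)$ modulo $2\pi$ is an interval or the complement of one. The sum of the $x_j$ over this set, taken before the final multiplication by a sign, is thus at most $3S^*(x)$. Its expectation is
\[
\frac r{2\pi}\int_0^\pi h(t)\,dt=\frac m\pi\sum_{l\leqslant m,\ l\text{ odd}}\frac{\sqrt{1-l/m}}l\geqslant cm\log m.
\]
Therefore $K(n,k)\geqslant c\log^2m$, as required.
\end{proof}

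\section{SLLN for dependent random variables}

Let $\alpha=\{\alpha_j\}$ be a nondecreasing sequence of positive numbers. A finite set of indices $n_1<\cdots<n_r$ is \emph{$\alpha$-sparse} if $n_j\geqslant\alpha_j$ for all $j\leqslant r$. Two sequences $\{X_n\}$ and $\{Y_n\}$ \emph{agree on $\alpha$-sparse sets} if $(X_{n_j})_{j\leqslant r}$ and $(Y_{n_j})_{j\leqslant r}$ have the same law for each such set. In the next theorem the dependence within each sequence is arbitrary.

\begin{theorem}\label{thr:limsup}
Let $\{X_n\}$ and $\{Y_n\}$ agree on $\alpha$-sparse sets, where $\alpha_j=O(j^2)$. Let $\{b_n\}$ be positive and nondecreasing with $b_{2n}=O(b_n)$, and suppose that
\begin{equation}\label{eq:series}
\sum_{n=1}^\infty\E\Big(1\wedge\frac{X_n^2}{b_n^2}\Big)<\infty.
\end{equation}
For arbitrary constants $\{c_n\}$, define
\[
M_i(x)=\frac1{b_{2^i}}\max_{2^i\leqslant m<2^{i+1}}\bigg|\sum_{j=2^i}^m(x_j-c_j)\bigg|,\qquad\Lambda(x)=\limsup_{i\to\infty}M_i(x).
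\]
Then $\Lambda(X)$ and $\Lambda(Y)$ have the same law on $[0,\infty]$.
\end{theorem}

\begin{proof}
Choose $A$ with $\alpha_j\leqslant Aj^2$. The variables $X_n$ and $Y_n$ have the same law for $n\geqslant A$. By \eqref{eq:series} and the Borel--Cantelli lemma, replacing them by $g_{b_n}(X_n)$ and $g_{b_n}(Y_n)$ almost surely leaves $\Lambda$ unchanged. After this replacement, the numbers $v_i=b_{2^i}^{-2}\sum_{2^i\leqslant j<2^{i+1}}\E X_j^2$ are summable.

Put $k_i=\lfloor2^{i/2}/(4\sqrt A)\rfloor$. A set with at most $k_i$ elements in each block $[2^i,2^{i+1})$ is $\alpha$-sparse: if its $j$th element lies in block $i$, then $j\leqslant k_0+\cdots+k_i\leqslant2^{i/2}/\sqrt A$.

Fix $t,\varepsilon>0$. For large $i$, Lemma~\ref{lem:approx} provides a $[0,1]$-valued function $\Phi_i$, of order $k_i$ in the variables of block $i$, such that
\[
I_{\{M_i\leqslant t\}}-e_i\leqslant\Phi_i\leqslant I_{\{M_i\leqslant t+\varepsilon\}}+e_i,\qquad e_i(x)=\frac{CA}{\varepsilon^2b_{2^i}^2}\sum_{2^i\leqslant j<2^{i+1}}x_j^2.
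\]
With $i$ ranging over $i_0\leqslant i\leqslant i_1$, it follows that
\[
I_{\{\max_iM_i\leqslant t\}}-\sum_ie_i\leqslant\prod_i\Phi_i\leqslant I_{\{\max_iM_i\leqslant t+\varepsilon\}}+\sum_ie_i.
\]
The product is a finite sum of bounded functions of $\alpha$-sparse sets of coordinates, so it has the same expectation for both sequences. Letting $i_1\to\infty$, we obtain
\[
\PP\Big\{\sup_{i\geqslant i_0}M_i(X)\leqslant t\Big\}\leqslant\PP\Big\{\sup_{i\geqslant i_0}M_i(Y)\leqslant t+\varepsilon\Big\}+\frac{CA}{\varepsilon^2}\sum_{i\geqslant i_0}v_i.
\]
Letting $i_0\to\infty$ and then $\varepsilon\to0$ gives $\PP\{\Lambda(X)<t\}\leqslant\PP\{\Lambda(Y)\leqslant t\}$. The same holds with $X$ and $Y$ exchanged, so the laws coincide.
\end{proof}

\begin{corollary}\label{cor:mz}
Let $1\leqslant p<2$ and $\alpha_j=O(j^2)$. Let $\{X_n\}$ and $\{Y_n\}$ be stochastically dominated by a variable $X\in\mathscr L_p$ and agree on $\alpha$-sparse sets. Then
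\[
\PP\bigg\{n^{-1/p}\sum_{j=1}^n(X_j-\E X_j)\to0\bigg\}=\PP\bigg\{n^{-1/p}\sum_{j=1}^n(Y_j-\E Y_j)\to0\bigg\}.
\]
\end{corollary}

\begin{proof}
Take $b_n=n^{1/p}$ and $c_n=\E X_n$, which equals $\E Y_n$ for large $n$. Condition \eqref{eq:series} holds because $\sum_n(1\wedge x^2n^{-2/p})\leqslant C(p)|x|^p$. Since $b_{2^i}$ grows geometrically, the convergence in question is equivalent to $\Lambda=0$.
\end{proof}

\subsection{The ergodic theorem under sparse stationarity}

Call $\{X_n\}$ \emph{$\alpha$-stationary} if its terms are identically distributed and it agrees with $\{X_{n+1}\}$ on $\alpha$-sparse sets. Etemadi's theorem shows that independence is needed only for pairs. Second-order stationarity, by contrast, is known not to suffice for the pointwise ergodic theorem; see \cite{Gap}. Theorem~\ref{thr:limsup} gives a sufficient amount of stationarity.

\begin{corollary}\label{cor:erg}
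Let $\alpha_j=O(j^2)$. If $\{X_n\}$ is $\alpha$-stationary and $\E|X_1|<\infty$, then $(X_1+\cdots+X_n)/n$ converges almost surely to a finite limit.
\end{corollary}

\begin{proof}
A right shift of an $\alpha$-sparse set is $\alpha$-sparse, and every finite set becomes $\alpha$-sparse when shifted far enough. Hence the law of $(X_{N+1},\ldots,X_{N+r})$ is constant for large $N$. These laws define a stationary integrable sequence $\{Y_n\}$ that agrees with $\{X_n\}$ on $\alpha$-sparse sets. By Birkhoff's theorem the averages of $\{Y_n\}$ converge almost surely to some finite $\bar Y$.

Write $\Lambda_y$ for $\Lambda$ with $b_n=n$ and $c_n\equiv y$. Then $\Lambda_y(Y)=|\bar Y-y|$, and Theorem~\ref{thr:limsup} gives
\[
\PP\{\Lambda_y(X)<\varepsilon\}=\PP\{|\bar Y-y|<\varepsilon\}.
\]
Let $y$ run through $y_0+2\varepsilon\mathbb Z$, with $y_0$ chosen so that $\bar Y$ has no atom in $y_0+\varepsilon+2\varepsilon\mathbb Z$. The probabilities on the right add up to one. The events on the left are disjoint, because $\Lambda_y+\Lambda_{y'}\geqslant|y-y'|$. So almost surely $\Lambda_y(X)<\varepsilon$ for some $y$, and then $\limsup_n|S_n(X)/n-y|\leqslant2\varepsilon$. Let $\varepsilon\to0$ along a sequence.
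\end{proof}

\subsection{Necessity of the quadratic growth}

\begin{theorem}\label{thr:iff}
Let $\alpha$ be a nondecreasing sequence of positive numbers and let $1\leqslant p<2$. The following are equivalent:
\begin{itemize}
\item[\rm(i)] $\alpha_j=O(j^2)$;
\item[\rm(ii)] whenever two sequences, stochastically dominated by a variable in $\mathscr L_p$, agree on $\alpha$-sparse sets, and the centred partial sums of one are almost surely $o(n^{1/p})$, so are those of the other;
\item[\rm(iii)] the averages of every integrable $\alpha$-stationary sequence converge almost surely to a finite limit.
\end{itemize}
\end{theorem}

\begin{proof}
By Corollaries \ref{cor:mz} and \ref{cor:erg}, (i) implies (ii) and (iii). Suppose that (i) fails. An $\alpha$-sparse set has at most $k(n)=2\vee\#\{j:\alpha_j\leqslant n\}$ elements in $[1,n]$. Taking $n$ just below those $\alpha_j$ for which $\alpha_j/j^2$ is large, we see that $\liminf_nk(n)^2/n=0$. Hence, for any fixed $M$ and $\rho$,
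\begin{equation}\label{eq:room}
s\geqslant4\rho^2k(Ms)^2\quad\text{for infinitely many }s.
\end{equation}

\emph{Failure of {\rm(iii)}, and of {\rm(ii)} for $p=1$.} Fix an integer $h\geqslant1$, and put $L=2h^3$ and $M=2^L$. Number the cells $0,\ldots,M-1$, and partition these numbers into $A_1=\{0,1\}$ and $A_l=[2^{l-1},2^l)$, $2\leqslant l\leqslant L$. For $0\leqslant v<M$, let $\pi_v$ be the law of the indicator vector of $v+A_l$ modulo $M$, where $l$ is uniform on $\{1,\ldots,L\}$. Every $\pi_v$ has mean vector $(1/L,\ldots,1/L)$.

Choose $\rho$ large, then $s=s_h$ as in \eqref{eq:room}, and put $k=k(Ms)$. Lemma~\ref{lem:means} gives $\lambda_{\pi_v}-\lambda_{\pi_0}\sim_k\eta_v$, with $\eta_0=0$ and $\sum_v\int(1+|x|^2)\,d|\eta_v|\leqslant1$. Let $\mu_v$ be the probability measure proportional to
\[
\lambda_{\pi_v}-\eta_v+\sum_{v'}|\eta_{v'}|.
\]
Then $\mu_v\sim_k\mu_0$ and $\mu_v\geqslant\lambda_{\pi_v}/2$. The expected number of ones under $\mu_0$ is at most $M/L+1\leqslant2M/L$.

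Concatenate independent words of law $\mu_0$ and delete the first $U$ letters, where $U$ is independent and uniform on $\{0,\ldots,Ms-1\}$. This gives a stationary sequence $\xi^{(h)}$ with mean at most $2/(Ls)$, whose averages converge almost surely to that mean. Define $\tilde\xi^{(h)}$ in the same way, except that, given $U$, the first word has law $\mu_v$ with $v=\lfloor U/s\rfloor$. The first word occupies indices at most $Ms$. The two sequences therefore agree on $\alpha$-sparse sets, and they have the same one-dimensional laws.

Carry out these constructions independently for $h=1,2,\ldots$, and set
\[
X_n=\sum_{h\geqslant1}hs_h\tilde\xi_n^{(h)},\qquad Y_n=\sum_{h\geqslant1}hs_h\xi_n^{(h)}.
\]
The sequence $\{Y_n\}$ is stationary and $\E Y_1\leqslant\sum_hh^{-2}$. Its ergodic limit is $\E Y_1$, because the series converges in $\mathscr L_1$ and each summand has a constant ergodic limit. The sequence $\{X_n\}$ has the same one-dimensional laws as $\{Y_n\}$ and agrees with it on $\alpha$-sparse sets. In particular it is integrable and $\alpha$-stationary.

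At stage $h$, with probability at least $1/8$ we have $v<M/2$ and, for some $l<L$, each of the cells $v+2^{l-1},\ldots,v+2^l-1$ of the first word contains a one. These $2^{l-1}$ ones have indices in $[1,2^ls]$, so $S_n(X)/n\geqslant h/2$ for $n=2^ls$. By the second Borel--Cantelli lemma, $\limsup_nS_n(X)/n=\infty$ almost surely.

\medskip
\emph{Failure of {\rm(ii)} for $1<p<2$.} For $h\geqslant1$ put
\[
r_h=h2^h,\qquad\pi=\tfrac1h\delta_{r_h}+\big(1-\tfrac1h\big)\delta_0,\qquad\pi'=\delta_{2^h}.
\]
Use \eqref{eq:room} with $M=2$, and Lemma~\ref{lem:means} with one cell. We can choose lengths $s_h\geqslant4^h$ with $s_{h+1}\geqslant2s_h$ such that, on $\{0,1\}^{s_h}$,
\[
\lambda_\pi+\eta^-\sim_{k(2s_h)}\lambda_{\pi'}+\eta^+,\qquad\int(1+|x|^2)\,d|\eta|\leqslant2^{-h}.
\]
On the block $[s_h,2s_h)$, let $X$ and $Y$ be $s_h^{1/p}/r_h$ times vectors whose laws are proportional to these two measures, respectively. Make different blocks independent and set all other terms equal to zero. The sequences agree on $\alpha$-sparse sets and have the same means.

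By exchangeability, a term of block $h$ is nonzero with probability at most $2^{h+1}/s_h$. Both sequences are therefore stochastically dominated by a variable whose law places mass $2^h/s_h$ at $s_h^{1/p}/r_h$ for each $h$, and the remaining mass at zero. Its $p$th moment is $\sum_h2^hr_h^{-p}<\infty$.

The sum of the $Y_j$ over block $h$ has mean at most $2s_h^{1/p}/h$, and it equals $s_h^{1/p}/h$ except with probability at most $2^{-h}$. Hence $\E S_n(Y)=o(n^{1/p})$, and $S_n(Y)=o(n^{1/p})$ almost surely. The sum of the $X_j$ over block $h$ equals $s_h^{1/p}$ with probability at least $1/(2h)$, so this happens for infinitely many $h$ almost surely. Thus the SLLN holds for $\{Y_n\}$ and fails almost surely for $\{X_n\}$.
\end{proof}

\end{document}
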